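\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ts}{\tilde{s}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Identifiability in Contrastive Learning for Disentangled Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Contrastive losses can recover the latent factors behind nonlinearly mixed data.
Matthes, Han and Shen established this for four losses and for distance-based conditionals on an open connected latent space.
Their proof takes the losses one at a time and then splits into two geometric cases, using invariance of domain, Mankiewicz's extension theorem and an extremal-point argument of Wobst.
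This paper gives a self-contained proof that needs none of these tools.
The increments of a distance-preserving map leave the uniform distribution on a small ball invariant, and one application of Pythagoras' theorem then shows that the map is locally affine.
The argument covers both cases at once and uses no triangle inequality, homogeneity or monotonicity of the distance.
\end{abstract}

\section{Introduction}

A representation is identifiable if the training objective determines it up to a simple transformation of the factors that generated the data.
Matthes, Han and Shen \cite{mhs} obtained a guarantee of this kind for four contrastive objectives.
Their main theorem says that if the latents of a positive pair interact through a known distance, then the optimal encoder composed with the generator is an affine map $h$.

There are two things to prove: that $h$ preserves the distance, and that such a map is affine.
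The second is the harder one.
The map is defined only on an open set, nothing is known in advance about its image, and the distance need not be a metric.
The usual route is to characterize midpoints in terms of distances, in a way that depends on the distance at hand.

We average instead.
Suppose $h(0)=0$, and let $U$ and $V$ be independent and uniform on a small ball about the origin.
In the decomposition
\[
    h(U+V)-h(U) \;=\; h(V) + \bigl[h(U+V)-h(U)-h(V)\bigr],
\]
the left side turns out to have the same distribution as $h(V)$, and the bracket turns out to be orthogonal to $h(V)$.
Comparing second moments shows that the bracket is zero.

The paper makes three contributions:
\begin{itemize}
    \item We prove the weak identifiability theorem of \cite{mhs} from compactness, Fubini's theorem and Gibbs' inequality, and we deduce their strong identifiability theorem for all exponents together.
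    \item One argument replaces their two geometric cases, and it applies to a larger class of distances.
    \item We account for the null sets that a loss cannot detect, and show by an example that a continuity condition left unstated in \cite{mhs} cannot be omitted.
\end{itemize}

\section{Related Work}

\textbf{Contrastive Learning and Identifiability}
Contrastive estimators for nonlinear ICA were analyzed in \cite{pcl,gcl}.
Zimmermann et al.\ \cite{zim} showed that InfoNCE inverts the generator by proving that the learned map is an isometry.
We follow this plan, as does \cite{mhs}, from which we also take the idea of removing the one-variable terms by symmetry.
That the four losses estimate a density ratio is well known \cite{nce,ince,ma,scl,nwj}, and so is the common treatment of such losses by pointwise minimization; see, for example, \cite{bregman}.

\medskip\noindent
\textbf{Affinity of Isometries}
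Mazur and Ulam \cite{mu} proved that bijective isometries of real normed spaces are affine, and Mankiewicz \cite{mank} extended this to bijective isometries between connected open sets.
The shortest proofs we know use point reflections: those of V\"ais\"al\"a \cite{vais} and Nica \cite{nica}, and their local forms in the work of Hatori \cite{hat09,hat26}.
They take the openness of the image as given, and they use the fact that a reflection moves a point by twice its distance from the center.
Surjective isometries of translation-invariant metrics were studied by Charzy\'nski \cite{char} and Wobst \cite{wobst}, with a local version by Vestfrid \cite{vest} and an extension to nilpotent Lie groups by Kivioja and Le~Donne \cite{kld}.
Zaliaduonis and Gatidis \cite{zg} treat maps that preserve the Euclidean distance almost everywhere.

\medskip\noindent
\textbf{Recurrence and Averaging}
The individual devices in our geometric argument are classical.
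The first is the recurrence proof that an isometry of a compact metric space into itself is onto \cite{fh}.
The second is the double counting behind the uniqueness of uniformly distributed measures \cite{chr}.
The third is the orthogonality of martingale increments; martingales have been used before to solve convolution equations \cite{davies} and in connection with Cauchy's equation \cite{ks}.
What we have not seen elsewhere is their combination into a proof that isometries are affine.
The passage from weak to strong identifiability is Lamperti's argument \cite{lamp}, included for completeness.

\section{Contrastive Learning for Disentangled Representations}

We recall the setting of \cite{mhs}, with the regularity conventions written out, and then state the results.

\subsection{Data Generating Process}\label{sec:data}

Latents lie in a set $\cS\subseteq\R^n$ and are observed through an invertible differentiable generator $g\colon\cS\to\mathcal{X}\subseteq\R^m$.
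A positive pair is $(g(s),g(\ts))$, where $s$ has density $p$ and
\begin{equation}\label{eq:data}
    p(\ts\mid s)=\frac{Q(\ts)}{Z(s)}\,e^{-d(s,\ts)},
    \qquad
    Z(s)=\int_{\cS}Q(\ts)\,e^{-d(s,\ts)}\,\mathrm{d}\ts<\infty .
\end{equation}
Negative examples are drawn independently, and their latents have density $q$.
The most common choice is $q=p$.
The functions $Q$ and $q$ are positive and Borel on $\cS$, and $p$ gives positive mass to every nonempty open subset of $\cS$.
None of the three has to be continuous.

The distance $d\colon\R^n\times\R^n\to[0,\infty)$ is Borel and symmetric.
At every point of the diagonal it is zero and continuous.
Section~\ref{sec:limitations} explains the role of this last condition.

\subsection{Contrastive Learning Approaches}\label{sec:losses}

An estimator consists of an encoder $f\colon\mathcal{X}\to\R^n$ and two real Borel functions $\alpha,\tilde\alpha$, which define the dissimilarity
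\[
    \delta(z,\tilde z)=d(z,\tilde z)+\alpha(z)+\tilde\alpha(\tilde z).
\]
As in \cite{mhs}, the map $h=f\circ g$ is taken to be continuous.
The losses depend on the estimator only through
\[
    k(s,\ts)=e^{-\delta(h(s),h(\ts))}.
\]
With $(s,\ts)$ a positive pair, $s^-,s_1^-,\dots,s_K^-$ negatives and $K\ge1$, they are
\begin{align*}
    \cL_{\delta\text{-NCE}}&=\E\bigl[\log\bigl(1+1/k(s,\ts)\bigr)\bigr]+\E\bigl[\log\bigl(1+k(s,s^-)\bigr)\bigr],\\
    \cL_{\delta\text{-INCE}}&=\E\Bigl[-\log\frac{k(s,\ts)}{k(s,\ts)+\sum_{i=1}^K k(s,s_i^-)}\Bigr],\\
    \cL_{\delta\text{-SCL}}&=\E\bigl[-2k(s,\ts)\bigr]+\E\bigl[k(s,s^-)^2\bigr],\\
    \cL_{\delta\text{-NWJ}}&=\E\bigl[-\log k(s,\ts)\bigr]+\E\bigl[k(s,s^-)\bigr].
\end{align*}
A sum of two expectations is read as one integral over $\cS\times\cS$.

The \emph{ground truth} is the estimator
\begin{equation}\label{eq:truth}
    f=g^{-1},\qquad \alpha=\log Z,\qquad \tilde\alpha=\log q-\log Q .
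\end{equation}
In $\cL_{\delta\text{-INCE}}$ the function $\alpha$ cancels and may be set to zero.
We call an estimator \emph{optimal} if its loss is finite and no larger than that of the ground truth.
Under the universal approximation assumption of \cite{mhs}, this includes every global minimizer with finite loss.

\subsection{Identifiability}

The following property is all that our geometric argument needs.

\begin{definition}
A function $\rho\colon\R^n\to[0,\infty)$ is \emph{admissible} if it is continuous and even, and a sequence $(v_j)$ tends to $0$ exactly when $\rho(v_j)$ does.
\end{definition}

\begin{theorem}[Weak identifiability]\label{thm:weak}
In the setting of Sections~\ref{sec:data} and~\ref{sec:losses}, suppose that $\cS$ is open and connected and that
\begin{equation}\label{eq:xi}
    \xi\bigl(d(z,\tilde z)\bigr)=\rho(z-\tilde z)\qquad(z,\tilde z\in\R^n)
\end{equation}
for some function $\xi$ and some admissible $\rho$.
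Then, for each of the four losses and every optimal estimator, $h=f\circ g$ is the restriction of an invertible affine map.
In particular, this holds when
\begin{enumerate}[label=(\roman*)]
    \item $\xi\circ d$ is the metric of a norm for some function $\xi$, or
    \item $d(s,\ts)=\sum_i d_i(|s_i-\ts_i|)$ with continuous, strictly increasing functions $d_i$.
\end{enumerate}
\end{theorem}

Cases (i) and (ii) make up Theorem~1 of \cite{mhs}.
Condition \eqref{eq:xi} also allows distances that oscillate along rays, so that their balls are disconnected.
For generalized normal conditionals the affine map can be determined, which gives Theorem~2 of \cite{mhs}.

\begin{theorem}[Strong identifiability]\label{thm:strong}
In Theorem~\ref{thm:weak}, take $d(s,\ts)=\sum_i(|s_i-\ts_i|/\sigma_i)^\beta$ with all $\sigma_i>0$ and $0<\beta<\infty$, $\beta\ne2$.
Then $h(s)=As+b$, where $A$ is a generalized permutation matrix.
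\end{theorem}

Appendix~\ref{app:proofs} contains the complete proofs, which invoke none of the cited results.
Table~\ref{tab:compare} shows what takes the place of each part of the original proof.

\begin{table}[ht]
    \caption{Ingredients of the two proofs}
    \label{tab:compare}
    \centering\small
    \begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.28\linewidth}}
        \toprule
        Task & Matthes, Han and Shen \cite{mhs} & This paper\\
        \midrule
        Optimal dissimilarity & Two quoted consistency theorems (one also reproved), two second-variation computations, a change of variables & Pointwise minimization\\[2pt]
        Image of $h$ & Invariance of domain \cite{brouwer} & A convergent subsequence\\[2pt]
        Affinity & Mankiewicz's theorem \cite{mank} for (i), and 2-extremal points \cite{wobst} for (ii) & Fubini and Pythagoras, with no cases\\[2pt]
        Linear part & Isometries of $\ell_\beta$ \cite{liso} for $\beta\ge1$, and a separate argument for $\beta<1$ & One scalar inequality\\
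        \bottomrule
    \end{tabular}
\end{table}

\section{Investigation of Limitations}\label{sec:limitations}

A loss determines $k$ only almost everywhere.
This is why $h$ is taken to be continuous, since it could otherwise be altered at a single point.
It is also why we ask that $d$ be continuous on the diagonal.
That condition is automatic in case (ii).
It is not stated in \cite{mhs}, but without it case (i) fails for minimizers of the loss.

To see this, let $\cS=(0,1)$, $g=\mathrm{id}$, $p=q=Q=1$ and $d(s,\ts)=\varphi(|s-\ts|)$, where
\[
    \varphi(0)=0,\qquad \varphi(t)=1-\log t\quad(0<t\le1),\qquad \varphi(t)=1/t\quad(t>1).
\]
As $\varphi$ is a bijection of $[0,\infty)$, case (i) holds with $\xi=\varphi^{-1}$.
The nonaffine map $h(s)=1/(1+s)$ satisfies
\[
    d(h(s),h(\ts))=d(s,\ts)-\log h(s)-\log h(\ts)\qquad(s\ne\ts).
\]
The last two terms can be absorbed into $\alpha$ and $\tilde\alpha$.
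The resulting $k$ is bounded and agrees with that of the ground truth off the diagonal, so this estimator is optimal for all four losses.

The issue does not surface in \cite{mhs} because the optimality relation, Eq.~\eqref{eq:split} below, is used there at every pair, including pairs on the diagonal.
If one adopts that stronger meaning of optimality, our proof needs neither continuity assumption.
Setting $\ts=s$ in Eq.~\eqref{eq:sym} then gives $c=0$ directly, and Lemma~\ref{lem:rigid} assumes no regularity of $h$.

Finally, our argument uses Lebesgue measure and needs the representation to have the same finite dimension as the latent space.
It does not replace the reflection proofs in infinite dimensions, and it says nothing about finite samples or approximate minimizers.

\section{Conclusion}

The identifiability theorems of Matthes, Han and Shen follow from two elementary facts.
All four losses are minimized pointwise by the same density ratio, which forces the learned map to preserve the distance.
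The increments of such a map preserve the uniform distribution on a ball, which forces the map to be affine, whatever the shape of the ball.

\appendix

\section{Proofs of the Theorems}\label{app:proofs}

The first lemma contains the statistics and the second the geometry.

\begin{lemma}\label{lem:loss}
Under the assumptions of Theorem~\ref{thm:weak}, every optimal estimator satisfies
\begin{equation}\label{eq:iso}
    \rho\bigl(h(s)-h(\ts)\bigr)=\rho(s-\ts)\qquad\text{for all }s,\ts\in\cS.
\end{equation}
\end{lemma}

\begin{proof}
Put $r(s,\ts)=p(\ts\mid s)/q(\ts)>0$.
The ground truth \eqref{eq:truth} has $k=r$.
Draw $s\sim p$ and $\ts_0,\dots,\ts_K\sim q$ independently, and write $k_i=k(s,\ts_i)$ and $r_i=r(s,\ts_i)$.
Weighting by $r_i$ turns $(s,\ts_i)$ into a positive pair.
Hence the NCE, SCL and NWJ losses are the expectations of
\[
    r_0\log(1+1/k_0)+\log(1+k_0),\qquad k_0^2-2r_0k_0,\qquad k_0-r_0\log k_0 .
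\]
The derivatives in $k_0$ are $k_0-r_0$ times the positive factors $1/(k_0+k_0^2)$, $2$ and $1/k_0$.
So each expression is smallest exactly at $k_0=r_0$.
After averaging over the position of the positive example, the InfoNCE loss is the expectation of
\[
    -\frac1{K+1}\sum_{i=0}^K r_i\log\frac{k_i}{k_0+\dots+k_K}.
\]
By Gibbs' inequality, this is smallest exactly when $(k_i)$ is proportional to $(r_i)$.

The ground truth thus minimizes each integrand pointwise, so an optimal estimator does so almost surely.
It follows that $k/r$ is almost everywhere a function of $s$ alone; for InfoNCE, use Fubini's theorem to fix $\ts_1$ in $k_0/r_0=k_1/r_1$.
Taking logarithms gives real Borel functions $a$ and $\tilde a$ with
\begin{equation}\label{eq:split}
    F(s,\ts):=d(h(s),h(\ts))-d(s,\ts)=a(s)+\tilde a(\ts)
\end{equation}
almost everywhere for $p\otimes q$, and hence for $p\otimes p$, because $q>0$.
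As $F$ is symmetric, the function $c=(a+\tilde a)/2$ satisfies
\begin{equation}\label{eq:sym}
    F(s,\ts)=c(s)+c(\ts)\qquad(p\otimes p)\text{-almost everywhere}.
\end{equation}

Let $\varepsilon>0$.
Since $F$ is zero and continuous at each point of the diagonal, $\cS$ is covered by countably many open sets $O$ with $|F|\le\varepsilon$ on $O\times O$.
The sets $O\cap\{c>\varepsilon\}$ and $O\cap\{c<-\varepsilon\}$ are $p$-null, as the equality in \eqref{eq:sym} fails on their Cartesian squares.
So $c=0$ and $F=0$ almost everywhere.
Applying $\xi$ gives \eqref{eq:iso} on a dense set of pairs, and continuity of $\rho$ and $h$ gives it for all pairs.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\rho$ be admissible and let $\cS\subseteq\R^n$ be open and connected.
Every map $h\colon\cS\to\R^n$ that satisfies Eq.~\eqref{eq:iso} is the restriction of an invertible affine map.
\end{lemma}

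\begin{proof}
By admissibility, $h$ is continuous and injective, and for small $\varepsilon>0$ the sets $B_\varepsilon=\{\rho\le\varepsilon\}$ are compact neighborhoods of $0$ that shrink to $\{0\}$.
Fix a point of $\cS$.
After translations, we may assume that it is $0$ and that $h(0)=0$.
Let $B$ be one of the sets $B_\varepsilon$, small enough that $B+B\subseteq\cS$.
For $u\in B$ define
\[
    T_u(v)=h(u+v)-h(u)\qquad(v\in B).
\]
The map $T=T_u$ fixes $0$ and satisfies $\rho(Tv-Tw)=\rho(v-w)$, so it sends $B$ into $B$.

\medskip\noindent
\textbf{Part 1 ($T$ is onto).}
Let $w\in B$ and choose a convergent subsequence $(T^{j_l}w)$ of its iterates.
Then
\[
    \rho\bigl(w-T^{j_{l+1}-j_l}w\bigr)=\rho\bigl(T^{j_l}w-T^{j_{l+1}}w\bigr)\longrightarrow0 .
\]
So $w$ is a limit of points of the compact set $T(B)$, and belongs to it.

\medskip\noindent
\textbf{Part 2 ($T$ preserves the uniform distribution on $B$).}
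Let $C\subseteq\cS$ be compact, take $\varepsilon$ small enough that $C+B_\varepsilon$ is a compact subset of $\cS$, and consider
\[
    \bigl\{(s,z)\in\cS\times h(C):\rho(h(s)-z)\le\varepsilon\bigr\}.
\]
Its section at $z=h(y)$, for $y\in C$, is $y+B_\varepsilon$.
Its section at $s$ lies in $h(s)+B_\varepsilon$, and is empty unless $s\in C+B_\varepsilon$.
By Fubini's theorem,
\[
    \vol(h(C))\,\vol(B_\varepsilon)\le\vol(C+B_\varepsilon)\,\vol(B_\varepsilon).
\]
Canceling $\vol(B_\varepsilon)$ and letting $\varepsilon\to0$ shows that $h$, and with it $T$, does not increase the volume of compact sets.
Every compact $E\subseteq B$ equals $T(T^{-1}E)$ by Part~1, so $\vol(E)\le\vol(T^{-1}E)$.
This extends to Borel sets by inner regularity, and passing to complements in $B$ gives equality.

\medskip\noindent
\textbf{Part 3 (Pythagoras).}
Let $U,V$ be independent and uniform on $B$.
The vector $W=h(U+V)-h(U)-h(V)$ can be written in two ways:
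\[
    W=T_V(U)-T_0(U)=T_U(V)-T_0(V).
\]
Given $V$, both $T_V(U)$ and $T_0(U)$ are uniform on $B$, so the first expression gives $\E[W\mid V]=0$.
Hence $\E\langle W,T_0(V)\rangle=0$, and the second expression gives, in the Euclidean norm,
\[
    \E|T_U(V)|^2=\E|T_0(V)|^2+\E|W|^2 .
\]
But $T_U(V)$ and $T_0(V)$ are also both uniform on $B$.
Therefore $W=0$ almost surely.
By continuity, $h(u+v)=h(u)+h(v)$ for all $u,v$ in a cube $[-\eta,\eta]^n\subseteq B$.

Additivity gives $h(\sum_i t_i\eta e_i)=\sum_i t_i\,h(\eta e_i)$ for the standard basis $(e_i)$ and rational $t_i\in[-1,1]$, and continuity extends this to real $t_i$.
So $h$ is affine near every point of $\cS$.
Since $\cS$ is connected, it is the same affine map throughout, and this map is invertible because $h$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak} (Weak identifiability)]
Lemma~\ref{lem:loss} supplies the hypothesis of Lemma~\ref{lem:rigid}, which gives the conclusion.
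In case (i), $\rho$ is a norm, and every norm on $\R^n$ is admissible.
In case (ii), $d$ vanishes on the diagonal, so \eqref{eq:xi} holds with $\xi=\mathrm{id}$ and $\rho(v)=\sum_i\bigl(d_i(|v_i|)-d_i(0)\bigr)$.
This $\rho$ is admissible because each $d_i$ is continuous and strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong} (Strong identifiability)]
By case (ii), $h(s)=As+b$.
Let $D=\operatorname{diag}(\sigma_i)$, $M=D^{-1}AD$ and $N(v)=\sum_i|v_i|^\beta$.
Eq.~\eqref{eq:iso} gives $N(Mv)=N(v)$ for small $v$, and by homogeneity for all $v$.
So every column of $M$ has $N=1$, and any two distinct columns $x,y$ satisfy
\begin{equation}\label{eq:par}
    N(x+y)+N(x-y)=4=2N(x)+2N(y).
\end{equation}
For $\beta>2$, the function $t\mapsto t^{\beta/2}$ is strictly convex and vanishes at $0$, so
\[
    |x_i+y_i|^\beta+|x_i-y_i|^\beta\;\ge\;2(x_i^2+y_i^2)^{\beta/2}\;\ge\;2|x_i|^\beta+2|y_i|^\beta .
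\]
For $\beta<2$ it is strictly concave, and both inequalities are reversed.
Either way, the second is strict unless $x_iy_i=0$.
Summing over $i$ and comparing with \eqref{eq:par} shows that the $n$ nonzero columns of $M$ have pairwise disjoint supports.
Hence $M$ is a signed permutation matrix, and $A=DMD^{-1}$ is a generalized permutation matrix.
\end{proof}

\end{document}
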